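# Confident Policy Evaluation under Node Dropout with Polynomially Fewer Samples than States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the evaluation of a policy for a fully connected factored Markov decision process (MDP) after one agent drops out, using only data recorded before the dropout. Fiscko, Kar and Sinopoli gave a confidence bound for this problem that contains an unspecified bias. We show that this bias need not vanish, and we prove an exponential confidence bound with no bias term. Let $M$ be the number of joint states of the remaining agents. If each agent's transition probabilities are bounded away from zero and the data have bounded coverage ratio, then $M^{1-c}$ trajectories suffice for a constant $c>0$. The dependence on the horizon is polynomial, and no sparsity is assumed. Above an explicit noise threshold, and for policies close to the behavior policy, we determine the optimal exponent. It is $1-h/(k\ln q)$, where $h$ is the entropy of one agent's noise, $q$ is the number of substates of a remaining agent, and $k$ is that of the dropped agent. Without noise, no exponent below one is possible.

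## I. Introduction

A controller that must certify a policy before using it needs a confidence interval built from logged data. In a multi-agent system the number of joint states $M$ is exponential in the number of agents, so most states never appear in the log. Tabular guarantees for off-policy evaluation require the relevant states to be sampled [3], [4]. Even one-step problems need order $M/\log M$ samples in general [5], a rate that was recently attained [6].

Factored MDPs are the usual remedy. Their known guarantees scale with the number of configurations of an agent's parents [7], [8], [9]. This helps on a sparse interaction graph. When every agent may depend on all the others, the number of configurations is again at least $M$.

Node dropout adds a further difficulty, because the system to be evaluated is not the one that produced the data. Fiscko, Kar and Sinopoli [1] model dropout on a fully connected graph by averaging the departed agent out of the other agents' transitions. They apply importance sampling (IS) to the original system and then marginalize the estimated value. Their main theorem bounds the probability that the error exceeds an offset, which includes an assumed bound $B_{IS}(H)$ on the bias. The approach is extended to random sets of dropped agents in [2]. Section III-A shows that the bias can remain positive with unlimited data, even when every IS ratio equals one.

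The goal of this paper is a confidence bound with no offset that applies when almost all states are unobserved. We prove two results.

- **Upper bound (Theorem 1).** Any fixed amount of noise in the agents' transitions reduces the required number of trajectories to $M^{1-c}$. The behavior policy only needs to overlap with the target policy agent by agent. The guarantee holds for all reward functions at once.
- **Lower bound (Theorem 2).** No estimator achieves an exponent below $1-h/(k\ln q)$. This matches Theorem 1 in the regime described in the abstract. For binary agents with transition probabilities in $[1/4,3/4]$, the optimal exponent is $0.594\ldots$.

To our knowledge, no bound of order $M^{1-c}$ was previously known for this problem.

The method recombines logged transitions that start at the same state of the remaining agents into transitions of the new system. Such coincidences are rare, but noise makes the new occupancy measure simple enough to be learned from few of them. Several tools are borrowed: occupancy flow equations [10] and their clipping [11], soft covering [12], minimum distance estimation [13], and the splitting of states into bins of equal mass [14]. The lower bound combines Shannon's coding theorem with a collision argument, a type of argument also used for offline learning in [15].

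Section II states the model. Section III presents the estimator, Section IV proves both bounds, and Section V gives numerical values of the exponent.

## II. Problem Setup

### A. Preliminaries

There are $N$ agents. The first $m=N-1$, called *survivors*, have $q\ge2$ substates each. Agent $N$ has $k\ge 2$ substates. A state is written $s=(x,z)$, with $x\in\mathcal X=[q]^m$ and $z\in[k]$, and we set $M=q^m$. Action sets are finite. As in [1], the unknown kernel and the known behavior policy factor across agents:

$$P(s'|s,\alpha)=\prod_{i=1}^N P_i(s_i'|s,\alpha_i),\qquad \pi(\alpha|s)=\prod_{i=1}^N\pi_i(\alpha_i|s).$$

Each factor may depend arbitrarily on the whole state.

Let $\eta\in[0,1)$ be a known *noise level*, meaning that

$$P_i(y|s,\alpha_i)\ge\eta/q\quad\text{for all } i\le m,\ y,\ s,\ \alpha_i. \tag{1}$$

The choice $\eta=0$ imposes no restriction. Let $h$ be the Shannon entropy, in nats, of the probability vector $(1-\eta+\eta/q,\ \eta/q,\dots,\eta/q)$. Let $h_\infty=-\ln(1-\eta+\eta/q)$ be its min-entropy. Define

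$$W(x|y)=\prod_{i=1}^m\big((1-\eta)\mathbf 1\{x_i=y_i\}+\eta/q\big),$$

and let $\mathcal D$ be the set of mixtures of the distributions $W(\cdot|y)$, $y\in\mathcal X$. A distribution on $[q]$ with all entries at least $\eta/q$ is a mixture of the one-coordinate factors above. Hence every product of such distributions lies in $\mathcal D$.

### B. Dropout

**Assumption 1.** The pre-dropout chain under $\pi$ is ergodic.

Let $t_{\rm mix}$ be its mixing time at total variation distance $1/4$, and let $\mu$ be the stationary law of $z$.

**Assumption 2.** After agent $N$ leaves, the survivors form a factored MDP with factors $\sum_z\mu(z)P_i(\cdot|x,z,\alpha_i)$.

This is the agent-wise marginalization of [1]. Under a target policy $\phi=\prod_{i\le m}\phi_i(\alpha_i|x)$, the new kernel is

$$Q(x'|x)=\prod_{i=1}^m\ \sum_{z,\alpha_i}\mu(z)\,\phi_i(\alpha_i|x)\,P_i(x_i'|x,z,\alpha_i). \tag{2}$$

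By (1), every row of $Q$ lies in $\mathcal D$.

The paper [1] also displays a joint marginalization, in which all survivors share one draw of $z$. The two kernels differ in general. Theorem 1 and its proof apply to either, while Theorem 2 concerns (2).

Fix a discount $\gamma\in(0,1)$ and a known initial law $d_0$. The occupancy measure $d=(1-\gamma)\sum_{t\ge0}\gamma^td_0Q^t$ satisfies

$$d=(1-\gamma)d_0+\gamma\, dQ. \tag{3}$$

For a reward $\bar r(x,\alpha)\in[0,r_{\max}]$, the value is

$$U^\phi=\frac1{1-\gamma}\sum_{x,\alpha}d(x)\phi(\alpha|x)\bar r(x,\alpha). \tag{4}$$

Taking $d_0$ to be a point mass at $\bar s$ gives the quantity $U^\phi(\bar s)$ of [1].

### C. Dataset

**Assumption 3.** The controller has $n$ independent pre-dropout trajectories of length $H$, generated by $\pi$ from a known initial law $\nu_0$. It has one further independent trajectory of length $H_\mu$.

From each short trajectory we retain one transition $(s,\alpha,s')$, at an independent time with a fixed law of our choice. Let $\nu$ be the law of the retained state $s$. Let $\hat\mu$ be the empirical law of $z$ along the long trajectory.

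**Assumption 4.** There are known constants $p\in(0,1]$ and $C<\infty$ such that, for all $i\le m$, $x$, $z$ and $\alpha_i$,

$$\pi_i(\alpha_i|x,z)\ge p\,\phi_i(\alpha_i|x),\qquad d(x)\le C\,\nu(x,z).$$

The first condition quantifies the support assumption of [1]. It allows a joint IS ratio as large as $p^{-m}$. The second holds for some $C$ whenever $\nu$ has full support. Summing it over $(x,z)$ shows that $C\ge k$.

## III. Method

### A. Limitations of Marginalizing the Value

The estimator of [1] targets the pre-dropout value averaged over the initial substate of agent $N$. Lemma 1 of that paper identifies this average with the post-dropout value. The two can differ.

Take one survivor, binary substates, and a single action, so that all IS ratios equal one. Let $x'=x\oplus z$, and let $z$ keep its value with probability $3/4$. Start at $x=0$, with reward $\mathbf 1\{x=0\}$.

After dropout, $x_t$ is uniform for every $t\ge1$. Before dropout, with $z_0\sim\mu$, the mean of $(-1)^{x_t}$ is $2^{-t/2}$ for even $t$ and zero for odd $t$. Writing $V$ for the pre-dropout value, we get

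$$\mathbb E_{z\sim\mu}V(0,z)-U(0)=\frac{\gamma^2}{2(2-\gamma^2)}>0 .$$

The offset in [1] therefore does not vanish as the number and length of the trajectories grow. Marginalization has to be applied at every transition.

### B. Evaluation from Recombined Transitions

Call a pair $(j,\Delta)$, with $j\ge1$ an integer and $\Delta\ge0$, *admissible* if $K=kj$ satisfies

$$(K-1)\Delta\le h_\infty,\qquad K\Delta\le h+\ln\big(1-(1-p)^j\big)+1/m. \tag{5}$$

Here $K$ is the number of logged transitions combined into one new transition, and $e^{-m\Delta}$ will be the saving in sample size.

Fix such a pair, an accuracy $\epsilon\in(0,1)$, and a failure probability $\delta\in(0,1)$. Put

$$\tau=\frac{(1-\gamma)\epsilon}{30},\qquad \sigma=\frac{\tau}{16K},\qquad t_*=\frac{\tau}{CM},\qquad \ell=\ln\frac1{t_*},$$

$$\Lambda=e^{-m\Delta},\qquad w=e^{-mh_\infty},\qquad a=\big(1-(1-p)^j\big)^m.$$

The number $w$ is the largest entry of $W$. Condition (5) reads

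$$w\le\Lambda^{K-1},\qquad a\Lambda^K\ge e^{-mh-1}. \tag{6}$$

For positive numbers, write $u\approx v$ when $|\ln(u/v)|\le\sigma$.

**Step 1: estimate the data distribution.** Let $\rho_0$ be the probability that the retained time is zero. By (1), $\nu$ belongs to the class $\mathcal V$ of distributions

$$f(x,z)=\rho_0\nu_0(x,z)+(1-\rho_0)\sum_y\vartheta(y,z)W(x|y),$$

where $\vartheta$ is a probability distribution on $\mathcal X\times[k]$.

A *level* is a number $t=2^it_*\le1$ with $i\ge0$ an integer. There are at most $3\ell$ levels. For each level, let $\mathcal V_t\subset\mathcal V$ consist of the members for which $\vartheta$ is an empirical measure of $J_t=\lceil8w\ell/(\sigma^2t)\rceil$ points. Let $\mathcal A_t$ be the family of sets

$$\{s:\ g(s)+t>e^{5\sigma}(g'(s)+t)\},\qquad g,g'\in\mathcal V_t .$$

Let $\nu_{\rm emp}$ be the empirical law of the first $n_1=\lfloor n/2\rfloor$ retained states, and set

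$$\kappa_t=\frac{8}{\sigma^2n_1}\Big(2J_t\ell+\ln\frac{24\ell}{\delta}\Big).$$

Choose any $\hat\nu\in\mathcal V$ such that

$$\hat\nu(A)+\kappa_t\approx\nu_{\rm emp}(A)+\kappa_t\quad\text{for all levels }t\text{ and all }A\in\mathcal A_t. \tag{7}$$

Put $u(x)=\min_z\hat\nu(x,z)$ and $\mathcal X_*=\{x:u(x)\ge t_*\}$.

**Step 2: recombine.** Set

$$\psi=(1-1/K)\Lambda,\qquad \lambda=-\ln(1-\psi),\qquad t_0=4j\lambda/n.$$

From the unused transitions, form $j$ batches whose sizes are independent Poisson variables of mean $n/(4j)$. Give each $x\in\mathcal X_*$ a total of $n_x=\lfloor u(x)/t_0\rfloor$ bins. Place a transition that starts at $(x,z)$ in at most one bin of $x$, choosing each bin with probability $t_0/\hat\nu(x,z)$.

A bin is *full* if it holds a transition for each of the $K$ pairs (batch, $z$). In a full bin, keep the first transition for each pair. Each survivor $i$ then does the following, independently of the others.

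1. Draw $z_i\sim\hat\mu$, and inspect the $j$ kept transitions that start at $(x,z_i)$.
2. Accept each of them with probability $p\,\phi_i(\alpha_i|x)/\pi_i(\alpha_i|x,z_i)$.
3. Copy coordinate $i$ of the next state from the first accepted transition.

If every survivor accepts some transition, the copied coordinates form a state $x'$, and the bin outputs $(x,x')$. For joint marginalization, use one common draw of $z$ in item 1.

**Step 3: solve the flow equation.** Put $\bar w=e^{-mh}q^{5\sqrt{m\ln(1/\tau)}}$. Let $\mathcal G$ be the set of averages of $J=\lceil M\bar w/\tau^2\rceil$ rows of $W$, with repetition allowed. Let $\mathcal Y$ be the family of sets $\{x:g(x)>g'(x)\}$ with $g,g'\in\mathcal G$.

For $f\ge0$, define the clipped function $[f]=\min(f,2Cu)\mathbf 1_{\mathcal X_*}$. For $g\in\mathcal G$, let $d_g=(1-\gamma)d_0+\gamma g$ and

$$F_g(A)=\sum_{\text{outputs }(x,x')}\frac{[d_g](x)}{a\psi^Kn_x}\,\mathbf 1\{x'\in A\}.$$

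Let $\hat g$ minimize

$$\mathcal L(g)=\|d_g-[d_g]\|_1+\max_{A\in\mathcal Y}|g(A)-F_g(A)|$$

over $\mathcal G$. The estimate $\hat U^\phi$ is (4) with $d_{\hat g}$ in place of $d$. If (7) has no solution, or the batches exhaust the data, return zero.

## IV. Analysis

Assumptions 1–4 are in force throughout. The symbols $c$ and $c'$ denote universal constants.

### A. Marginalization

We use Paulin's bounded differences inequality for Markov chains [16] in the following form. From any initial law, an average of a $[0,1]$-valued function over $H_\mu$ consecutive states deviates from its mean by at least $v$ with probability at most $2\exp(-2v^2H_\mu/(9t_{\rm mix}))$.

Let $\hat Q$ be the kernel $Q$ with $\hat\mu$ in place of $\mu$.

**Lemma 1.** *Suppose that*

$$H_\mu\ge c\,m^2t_{\rm mix}\tau^{-2}\big(k+\ln(2/\delta)\big). \tag{8}$$

*Then, with probability at least $1-\delta/4$, we have $d_{TV}(\hat Q(\cdot|x),Q(\cdot|x))\le\tau$ for all $x$ and all $\phi$.*

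*Proof.* The distance to stationarity at time $t$ is at most $2^{-\lfloor t/t_{\rm mix}\rfloor}$. Hence $|\mathbb E\hat\mu(A)-\mu(A)|\le2t_{\rm mix}/H_\mu\le\tau/(2m)$ for every $A\subset[k]$. Apply Paulin's inequality with $v=\tau/(2m)$ to all $2^k$ sets. This gives $d_{TV}(\hat\mu,\mu)\le\tau/m$ with the stated probability. Coupling the $m$ draws of $z$ in (2) completes the proof. ∎

The marginalized reward of [1] is a known function plus the stationary mean of agent $N$'s reward. The same inequality estimates this constant, which does not depend on $\phi$. We therefore treat $\bar r$ as given.

### B. Mixtures of Noisy Distributions

The next lemma is a form of soft covering [12].

**Lemma 2.** *For every $f\in\mathcal D$ there is $g\in\mathcal G$ with $\|f-g\|_1\le3\tau$.*

*Proof.* For $x\sim W(\cdot|y)$, the quantity $-\ln W(x|y)$ is a sum of $m$ independent nonnegative variables $Y_i$ of mean $h$. Since $\Pr(Y_i>\ln q+v)\le e^{-v}$, we have

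$$\mathbb EY_i^2\le\ln^2q+2\ln q+2\le9\ln^2q.$$

The inequality $e^{-v}\le1-v+v^2/2$ for $v\ge0$ gives the lower tail bound

$$\Pr\Big(\sum_iY_i<mh-v\Big)\le\exp\Big(-\frac{v^2}{18m\ln^2q}\Big).$$

So in each row of $W$, the entries larger than $\bar w$ have total mass at most $\tau$.

Sample $J$ rows from the mixing distribution of $f$, and let $g$ be their average. The entries larger than $\bar w$ contribute at most $2\tau$ to $\mathbb E\|f-g\|_1$. The remaining part of $g(x)$ has variance at most $\bar wf(x)/J$. It therefore contributes at most $\sum_x\sqrt{\bar wf(x)/J}\le\sqrt{M\bar w/J}\le\tau$. ∎

For $\nu$ we need more than an $L^1$ estimate. A small set of states whose probability is underestimated could produce most of the full bins. The following lemma controls such states level by level.

**Lemma 3.** *With probability at least $1-\delta/4$, condition (7) has a solution, and every solution $\hat\nu$ has the following property. For each level $t$, and for both $(f,f')=(\nu,\hat\nu)$ and $(f,f')=(\hat\nu,\nu)$,*

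$$f\big(\{s: f(s)\ge t,\ f(s)>e^{16\sigma}f'(s)\}\big)\le3\kappa_t. \tag{9}$$

*Proof.* Let $Z$ be a nonnegative constant plus a sum of independent variables in $[0,B]$. For $v>0$, the multiplicative Chernoff bounds applied to $Z+v$ give

$$\Pr(Z+v\not\approx\mathbb EZ+v)\le2e^{-\sigma^2v/(8B)}. \tag{10}$$

Since $4kM\le e^\ell$, we have $|\mathcal A_t|\le e^{2J_t\ell}$. By (10) and a union bound, $\nu$ itself satisfies (7) with probability at least $1-\delta/4$. Assume that it does.

Every $f\in\mathcal V$ has an approximant $g\in\mathcal V_t$ with $g+t\approx f+t$ at every state. To see this, sample $J_t$ points from $\vartheta$ and use (10) with $B=w/J_t$. The failure probability, summed over all states, is at most $2kMe^{-\ell}<1$.

Take such approximants $g,g'$ of $f,f'$, and let $A\in\mathcal A_t$ be the set they define. At any state in the set in (9),

$$\frac{f+t}{f'+t}>\frac2{1+e^{-16\sigma}}\ge e^{8\sigma-32\sigma^2}\ge e^{7\sigma},$$

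so that state belongs to $A$. On $A$ we have $f+t>e^{3\sigma}(f'+t)$, and hence $f'\le e^{-3\sigma}f$. Both $f$ and $f'$ satisfy (7), so

$$f(A)+\kappa_t\le e^{2\sigma}(f'(A)+\kappa_t)\le e^{-\sigma}f(A)+e^{2\sigma}\kappa_t .$$

Rearranging gives $f(A)\le e^\sigma(e^\sigma+1)\kappa_t\le3\kappa_t$. ∎

### C. Policy Evaluation

**Theorem 1.** *Let $(j,\Delta)$ be admissible. Recall that $K=kj$, $\tau=(1-\gamma)\epsilon/30$ and $\ell=\ln(CM/\tau)$. Suppose that (8) holds and that*

$$n\ \ge\ \frac{c\,C^2K^4\ell^3}{\tau^6}\;e^{-m\Delta}\Big(M\,q^{5\sqrt{m\ln(1/\tau)}}+e^{mh}\ln\frac2\delta\Big). \tag{11}$$

*Then, with probability at least $1-\delta$, simultaneously for all rewards with values in $[0,r_{\max}]$,*

$$|\hat U^\phi-U^\phi|\le\frac{\epsilon\,r_{\max}}{1-\gamma}.$$

The failure probability decays exponentially in $n$ and $H_\mu$, as in [1], and there is no bias or truncation term. If $C$, $K$, $1/\tau$ and $\ln(2/\delta)$ are $e^{o(m)}$, the right side of (11) is

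$$M^{1-\Delta/\ln q+o(1)}.$$

For any fixed $\eta>0$ and $p>0$, a sufficiently large constant $j$ makes some constant $\Delta>0$ admissible. The exponent is then strictly below one. For $\eta=0$, the pair $j=\lceil p^{-1}\ln(2m)\rceil$, $\Delta=0$ is admissible, so the theorem also covers noiseless systems.

*Proof.* Condition on the long trajectory and the data of Step 1, and assume the events of Lemmas 1 and 3. The total batch size is Poisson of mean $n/4$. It exceeds $n/2$ with probability at most $e^{-n/12}\le\delta/4$. At this cost we analyze Step 2 with an unlimited supply of transitions.

We use the bounds $\lambda\le\psi/(1-\psi)\le K\Lambda$ and $\psi^{-i}\le4\Lambda^{-i}$ for $0\le i\le K$. By (11), $t_0\le t_*$. Hence $n_x\ge u(x)/(2t_0)$ on $\mathcal X_*$.

*Law of the outputs.* Put $R(x,z)=\nu(x,z)/\hat\nu(x,z)$ for $x\in\mathcal X_*$. By Poisson splitting, the counts for different triples (bin, batch, $z$) are independent Poisson variables with means $\lambda R(x,z)$. A bin of $x$ is therefore full with probability $\psi^K\beta(x)$, where

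$$\beta(x)=\prod_z\Big(\frac{1-e^{-\lambda R(x,z)}}{1-e^{-\lambda}}\Big)^j .$$

By concavity, each fraction lies between $\min(1,R)$ and $\max(1,R)$. Each is also at most $1/\psi$.

Given the starting states, the pairs $(\alpha_i,x_i')$ are independent across agents and transitions. Each inspection is accepted with probability exactly $p$, whatever the value of $z_i$, and an accepted action has law $\phi_i(\cdot|x)$. Thus the bins act independently. A bin of $x$ produces an output with probability $a\psi^K\beta(x)$, and its next state then has law $\hat Q(\cdot|x)$.

*Error from estimating $\nu$.* The definition of $\kappa_t$ gives

$$\kappa_t\le \frac{c'\ell^2}{\sigma^{4}n}\Big(\frac wt+\ln\frac2\delta\Big).$$

Since $K\ge2$, every level satisfies

$$3\kappa_t\min\Big(\frac{2t}{t_*},\frac1\psi\Big)^{K-1}\le\frac{3c'\ell^2}{\sigma^4n}\Big(\frac{2w\psi^{2-K}}{t_*}+\psi^{1-K}\ln\frac2\delta\Big)\le\frac{\tau}{8C\ell}. \tag{12}$$

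The last step uses (11) together with $w\psi^{2-K}\le4\Lambda$ and $\psi^{1-K}\le4e\Lambda e^{mh}$, which follow from (6). In particular, $3\kappa_{t_*}\le\tau/(8C\ell)$.

We claim that every probability vector $f$ satisfies

$$\sum_{x\in\mathcal X_*}[f](x)\,|\beta(x)-1|\le3\tau. \tag{13}$$

Divide the states of $\mathcal X_*$ into three groups.

1. Suppose $|\ln R(x,z)|\le16\sigma$ for all $z$. Then $e^{-\tau}\le\beta(x)\le e^\tau$. These states contribute at most $2\tau$.

2. Suppose $R=\max_zR(x,z)>e^{16\sigma}$. Take a maximizing $z$, and let $t$ be the level with $t\le\nu(x,z)<2t$. Then $R\le2t/t_*$, and
$$[f](x)|\beta(x)-1|\le2C\hat\nu(x,z)\min(R,1/\psi)^K\le2C\nu(x,z)\min(2t/t_*,1/\psi)^{K-1}.$$
By (9) and (12), each level contributes at most $\tau/(4\ell)$. The total is at most $3\tau/4$.

3. For every other state, $\beta(x)\le e^\tau\le2$, and some $z$ has $\hat\nu(x,z)>e^{16\sigma}\nu(x,z)$. By (9) at level $t_*$, these states contribute at most $6C\kappa_{t_*}\le\tau/4$.

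This proves (13).

*Error from clipping.* States with $d(x)<2Ct_*$ have total $d$-mass at most $2\tau$. Any other state has $\nu(x,z)\ge2t_*$ for all $z$. For such a state, $[d](x)=d(x)$ unless $\nu(x,z)>2\hat\nu(x,z)$ for some $z$. By Assumption 4 and (9), these exceptions have $d$-mass at most $3C\kappa_{t_*}\le\tau$. Hence

$$\|d-[d]\|_1\le3\tau. \tag{14}$$

*Sampling error.* We have $\mathbb EF_g(A)=\sum_x[d_g](x)\beta(x)\hat Q(A|x)$. By (13) and Lemma 1, this mean is at most $2$ and lies within $4\tau$ of $([d_g]Q)(A)$.

The variable $F_g(A)$ is a sum of independent nonnegative terms, one per bin. By (6), each term is at most

$$B=\frac{4Ct_0}{a\psi^K}\le\frac{64e\,CK^2\Lambda e^{mh}}{n}.$$

Its variance is at most $2B$. By Bernstein's inequality, it deviates from its mean by more than $\tau$ with probability at most $2e^{-\tau^2/(6B)}$.

There are at most $|\mathcal G|^3\le e^{3J\ell}$ pairs $(g,A)$, and $J\le2M\bar w/\tau^2$. Condition (11) therefore gives, with probability at least $1-\delta/4$,

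$$|F_g(A)-([d_g]Q)(A)|\le5\tau\quad\text{for all }g\in\mathcal G,\ A\in\mathcal Y. \tag{15}$$

*Conclusion.* Since $dQ\in\mathcal D$, Lemma 2 provides $g^*\in\mathcal G$ with $\|g^*-dQ\|_1\le3\tau$. By (3), $\|d_{g^*}-d\|_1\le3\tau$. The maps $f\mapsto[f]$ and $f\mapsto f-[f]$ are pointwise 1-Lipschitz, so (14) yields

$$\|d_{g^*}-[d_{g^*}]\|_1\le6\tau,\qquad\|[d_{g^*}]-d\|_1\le6\tau.$$

With (15), this gives $\mathcal L(\hat g)\le\mathcal L(g^*)\le6\tau+(3+6+5)\tau=20\tau$. Applying (15) again,

$$|\hat g(A)-(d_{\hat g}Q)(A)|\le25\tau\quad\text{for all }A\in\mathcal Y.$$

Choose $g'\in\mathcal G$ within $3\tau$ of $d_{\hat g}Q\in\mathcal D$, and take $A=\{\hat g>g'\}$. Then $\|\hat g-g'\|_1=2(\hat g-g')(A)\le53\tau$. Consequently $\|\hat g-d_{\hat g}Q\|_1\le56\tau$.

By (3),

$$d_{\hat g}-d=\gamma(\hat g-d_{\hat g}Q)+\gamma(d_{\hat g}-d)Q .$$

Taking norms gives $d_{TV}(d_{\hat g},d)\le28\tau/(1-\gamma)\le\epsilon$. The claim follows from (4). The four failure probabilities sum to at most $\delta$. ∎

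The theorem also supports policy search, which [1] leaves as future work. Let $\Phi$ be a finite class of policies that satisfy Assumption 4 with common $p$ and $C$. Replace $\delta$ by $\delta/|\Phi|$ in (11). Condition (8) is unchanged, because Lemma 1 covers all policies. The policy with the largest estimate is then within $2\epsilon r_{\max}/(1-\gamma)$ of the best in $\Phi$. This costs only a constant factor in $n$ as long as $\ln|\Phi|\le Me^{-mh}$.

### D. Optimality of the Exponent

**Theorem 2.** *Fix $q,k\ge2$, $\eta,\gamma\in(0,1)$ and $b>0$. There are constants $\epsilon>0$, $C$, $H$ and $\bar t$ such that the following holds for all large $N$. There is a family of single-action systems with a common start state and a common additive reward. They satisfy (1) and Assumptions 1–4, with $p=1$, uniform $\mu$ and $t_{\rm mix}\le\bar t$.*

*Suppose an estimator observes independent trajectories from $\nu_0$, of any fixed lengths, with at most*

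$$M\,e^{-m(h/k+6b)}$$

*transitions in total. Then, on some system of the family, its error exceeds $\epsilon r_{\max}/(1-\gamma)$ with probability greater than $1/3$.*

In particular, no estimator can have a bound that is free of both the bias term and the number of states. In the construction, the value depends on the product of several hidden signs. Each sign can be read only by visiting one configuration under all $k$ values of $z$.

We may assume that $b$ is small enough that $2b<\ln q-h$ and $3b<h(1-1/k)$. Put

$$l=N-k-2,\quad T=2+\Big\lceil\frac{\ln q}b\Big\rceil,\quad L=\lceil e^{l(\ln q-h-2b)}\rceil,\quad\omega=q^{-l}\Big\lfloor\frac{q^l}{4L}\Big\rfloor .$$

In this subsection $W$ acts on $[q]^l$, and $o(1)$ terms are uniform as $l\to\infty$. Note that $L\omega\to1/4$.

**Lemma 4.** *For large $l$ there are words $c_{u,i}\in[q]^l$, for $u\in[L]$ and $1\le i\le T$, and disjoint sets $B_{u,i}\subset[q]^l$, for $u\in[L]$ and $0\le i\le T$, such that:*

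1. *$|B_{u,0}|=\omega q^l$, and $|B_{u,i}|\le e^{l(h+b)}\le\omega q^l$ for $i\ge1$;*
2. *$W(B_{u,i}|c_{u,i})=1-o(1)$ for $i\ge1$;*
3. *$\sum_{(u',i')\ne(u,i)}W(B_{u,i}|c_{u',i'})=o(1)$ for $i\ge0$;*
4. *$\sum_{u',i'}W(v|c_{u',i'})\le2e^{-l(h-b)}$ for $v\in B_{u,i}$ and $i\ge1$.*

*Proof.* The one-coordinate channel is symmetric, with capacity $\ln q-h$. Shannon's theorem [17] states that at any rate below capacity there are codes whose maximal error probability tends to zero. Take such a code with $2LT$ words, indexed by $[2L]\times[T]$.

Intersect the decoding set of each word $c$ with $\{v:|\ln W(v|c)+lh|\le lb\}$. By the law of large numbers, property 2 still holds. Each set now has at most $e^{l(h+b)}$ points, so their union has $o(q^l)$ points. Choose $2L$ disjoint sets $B_{u,0}$ of size $\omega q^l$ in the complement.

The left sides in property 3, summed over all $(u,i)$, are at most the sum of the decoding errors, which is $2LT\cdot o(1)$. Keep the $L$ indices $u$ with the smallest sums. This gives property 3.

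Finally, for $i\geq1$, remove from $B_{u,i}$ the points where the other words together contribute more probability than $c_{u,i}$. By property 3 this removes $o(1)$ of $W(\cdot|c_{u,i})$. The remaining points satisfy property 4. ∎

*Proof of Theorem 2.* The dropped agent is redrawn uniformly at each step. The survivors consist of $l$ *label* agents, $k$ *sign* agents and one *output* agent.

*Construction.* Let $v\in[q]^l$ be the label. If $v\in B_{u,i}$ with $i<T$, the next label is drawn from $W(\cdot|c_{u,i+1})$. Otherwise it is uniform. The start state $\bar s$ has a label outside all the sets $B_{u,i}$. The law $\nu_0$ starts at $\bar s$ with $z$ uniform.

Define $\chi(1)=1$, $\chi(2)=-1$, and $\chi(y)=0$ for $y>2$. An agent with *bias* $e\in[-1,1]$ moves to $y$ with probability $(1+(1-\eta)e\chi(y))/q$. This satisfies (1). The mean of $\chi(y)$ is $\varrho e$, where $\varrho=2(1-\eta)/q$. Let $\Pi$ be the product of $\chi$ over the current substates of the sign agents.

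Given $\theta\in\{\pm1\}$, draw signs $\zeta_{u,i}$, $1\le i<T$, uniformly subject to $\prod_i\zeta_{u,i}=\theta$ for each $u$. For each $v\in B_{u,i}$ with $1\le i<T$, draw signs $\xi_{v,1},\dots,\xi_{v,k}$ uniformly subject to $\prod_g\xi_{v,g}=\zeta_{u,i}$. These signs specify a system as follows.

- At a label $v\in B_{u,i}$ with $1\le i<T$, sign agent $g$ has bias $\xi_{v,g}\mathbf 1\{z=g\}$. If $i\ge2$, the bias of sign agent 1 is also multiplied by $\Pi$.
- At a label in some $B_{u,T}$, the output agent has bias $\Pi$.
- All other biases are zero.

The reward is $r_{\max}(1+\chi(y))/2$, where $y$ is the output agent's substate. The label process has the same law before and after dropout, and this law does not depend on the signs.

*Mixing.* All transition probabilities are positive. From any state, a uniform label draw occurs within $T+1$ steps with probability $1-o(1)$. A uniform draw is followed by another with probability at least $1/2$. Hence the $(T+1)$-step kernel dominates $2^{-T-1}\eta^{k+1}$ times the uniform law. This bounds $t_{\rm mix}$ independently of $N$.

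*Coverage.* Let $p_t(u,i)$ be the probability that the label at time $t$ is drawn from $c_{u,i}$, and put $p_t(u,0)=0$. Properties 1 and 3 give

$$p_{t+1}(u,i+1)\le p_t(u,i)+\omega+o(1)\max p_t .$$

By induction, $p_t(u,i)\le2i\omega$ for all $t$. Property 2 gives $p_{i+1}(u,i)\ge\omega/2$. The label at time 1 is uniform. So at any time $t\ge1$, the law of the label is at most $4T$ times the sum of its laws at times $1,\dots,T+1$.

Take $H=T+2$, with the retained time uniform on $\{0,\dots,T+1\}$. At times $t\ge1$, each configuration of the other agents has conditional probability at least $(\eta/q)^{k+1}/k$ given the label. Also $\nu(\bar s,z)\ge1/(kH)$. Thus Assumption 4 holds with $C=4THk(q/\eta)^{k+1}$.

*Separation of the values.* After dropout, the indicator $\mathbf 1\{z=g\}$ is replaced by $1/k$, and the sign agents move independently. At a label in $B_{u,i}$, the next value of $\Pi$ therefore has conditional mean $(\varrho/k)^k\zeta_{u,i}$ if $i=1$, and $(\varrho/k)^k\zeta_{u,i}\Pi$ if $2\le i<T$.

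Call a label draw *faulty* if it comes from $c_{u,i}$ and misses $B_{u,i}$, or if it is uniform and hits some $B_{u,i}$ with $i\ge1$. Each draw is faulty with probability $o(1)$. Rewards that follow a fault contribute $r_{\max}\sum_t\gamma^tt\cdot o(1)=r_{\max}\,o(1)$ to the value.

Before the first fault, every visit to $B_{u,T}$ directly follows visits to $B_{u,1},\dots,B_{u,T-1}$. Given such a label path, $\chi$ of the next output substate has mean $\theta\varrho(\varrho/k)^{k(T-1)}$. After any other label its mean is zero. A visit of this kind occurs at time $T+1$ with probability $1/4-o(1)$.

Let $U_0$ be the value when all biases are zero. Then

$$\theta\,(U-U_0)\ge r_{\max}\Big(\tfrac18\gamma^{T+2}\varrho(\varrho/k)^{k(T-1)}-o(1)\Big).$$

Take $\epsilon=\frac1{10}(1-\gamma)\gamma^{T+2}\varrho(\varrho/k)^{k(T-1)}$. An estimate with error at most $\epsilon r_{\max}/(1-\gamma)$ then determines $\theta$.

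*Collisions in the data.* Put $n_*=\lceil e^{l(h-h/k-3b)}\rceil$. For large $N$, the total number $n'$ of observed transitions satisfies $n'\le Ln_*/T$.

Generate the labels from independent stacks of draws, one stack for each word and one for the uniform law. Call the first $n_*$ entries of each word's stack, and the first $n'$ uniform entries, *early*.

For fixed $(u,i)$, count the early entries that lie in $B_{u,i}$ and do not come from stack $(u,i)$. This count has mean at most $n'\omega+o(n_*)\le n_*/(2T)$. By the Chernoff bound, it exceeds $n_*/T$ with probability at most $e^{-n_*/(6T)}$. With probability $1-o(1)$, none of these counts exceeds $n_*/T$.

On this event, while only early entries have been used, the number of requests to stack $(u,i+1)$ is at most the number to stack $(u,i)$ plus $n_*/T$. Here the number for $i=0$ is zero. Stack $(u,i)$ thus receives at most $in_*/T\le n_*$ requests. Hence the dataset uses only early entries.

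By property 4, for $v\in B_{u,i}$ with $i\ge1$, the expected number of early entries equal to $v$ is at most

$$2n_*e^{-l(h-b)}+n'q^{-l}\le6e^{-l(h/k+2b)}.$$

Call $u$ *exposed* if each of $B_{u,1},\dots,B_{u,T-1}$ contains a label that occurs at least $k$ times among the early entries. This requires $k(T-1)$ distinct entries, and distinct entries are independent. A union bound shows that some $u$ is exposed with probability at most

$$L\Big(e^{l(h+b)}\,6^ke^{-l(h+2kb)}\Big)^{T-1}\le Le^{-bl(T-1)}=o(1).$$

*Indistinguishability.* Condition on all observed labels and values of $z$. Their law does not depend on the signs. The law of the remaining data depends only on the signs $\xi_{v,z}$ for which $(v,z)$ was visited.

With probability $1-o(1)$, each $u$ has an index $i\in\{1,\dots,T-1\}$ such that every $v\in B_{u,i}$ has an unvisited pair $(v,z)$. For this index, flip $\zeta_{u,i}$, and flip one unvisited sign $\xi_{v,z}$ for each $v\in B_{u,i}$. This is a bijection between the sign configurations for $\theta=1$ and $\theta=-1$, and it preserves every visited sign.

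The two mixture laws of the data are therefore at total variation distance $o(1)$. Every test for $\theta$ has average error $1/2-o(1)$, which proves the theorem. ∎

Define the *optimal exponent* as the infimum of those $e$ with the following property. For all fixed $C$, $\epsilon$, $H$ and bound on $t_{\rm mix}$, a total of $M^e$ transitions suffices at confidence $2/3$ for all large $N$.

**Corollary 1.** *Suppose that $\eta\in(0,1)$, that $(k-1)h\le kh_\infty$, and that $p\to1$ as $N\to\infty$. Then the optimal exponent is*

$$1-\frac{h}{k\ln q}.$$

*For $\eta=0$ and any fixed $p>0$, it is $1$.*

*Proof.* In the first case, $j=1$ and $\Delta=(h+\ln p)/k$ are admissible for large $N$, so Theorems 1 and 2 match. In the second case, use Theorem 1 with $\Delta=0$. The class with $\eta=0$ contains the systems of Theorem 2 for every positive noise level, and $h\to0$ as that level tends to zero. ∎

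## V. Examples

The condition $(k-1)h\le kh_\infty$ holds for every $q$ and $k$ once $\eta$ is large enough, because both entropies tend to $\ln q$ as $\eta\to1$. For $q=k=2$ it holds whenever $\eta\ge1/2$.

Take $q=k=2$ and $\eta=1/2$, so that the survivors' transition probabilities lie in $[1/4,3/4]$. Then $h=0.5623\ldots$ and $h_\infty=0.2876\ldots$. The table gives the exponent of $M$ at bounded coverage ratio.

| Target policy | $j$ | Sufficient exponent | Necessary exponent |
|---|---|---|---|
| Close to $\pi$ for each agent ($p\to1$) | 1 | $0.594\ldots$ | $0.594\ldots$ |
| Any factored policy, with $\pi_i$ uniform on two actions ($p=1/2$) | 2 | $0.901$ | $0.594\ldots$ |

In the second row, a deterministic target policy has one-step joint IS ratio $2^m=M$. With high probability, none of the retained transitions uses the target's joint action. Recombination across agents still evaluates the policy.

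## VI. Conclusion

We gave an exponential confidence bound for the post-dropout value that has no bias term. For noisy agents and bounded coverage ratio, it uses polynomially fewer trajectories than there are states, even on a fully connected graph. In the regime of Corollary 1 the exponent is optimal, and it is determined by the agents' entropy and the number of substates of the dropped agent.

The result has three limitations. The upper and lower exponents differ for small positive $\eta$ and for fixed $p<1$. The polynomial factors in $C$, $1/\epsilon$ and $1/(1-\gamma)$ are not optimized, and an exponentially large $C$ can cancel the saving. Finally, Steps 1 and 3 search over very large classes, so the guarantee concerns data and not running time.
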